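# Characterizing Compositional Link Functions and Effect Heterogeneity via Taxon Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rare taxa are routinely pooled before a regression model is fitted to microbiome counts. The Dirichlet-multinomial mixture regression of Liu et al. (2025) measures covariate effects through the centered log-ratio (clr) link and classifies them as homogeneous or heterogeneous across clusters. We ask which link functions allow the size and the homogeneity of an effect to withstand pooling. We prove that, with three or more taxa, exactly two links admit a continuous effect size that never increases when reads are pooled or reassigned among taxa. One is the clr link, with a function of the range of the log fold changes. The other is the identity link, with a function of total variation. No smoothness, symmetry or convexity is assumed. Homogeneity is more fragile. A link with an unconstrained linear predictor can preserve it under a family of pools if and only if any two pools are nested or disjoint. Every symmetric link of this kind can turn a homogeneous effect into heterogeneity as large as the effect itself, and the clr link attains this minimax bound.

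Keywords: Amalgamation; Compositional data; Data-processing inequality; Heterogeneity; Link function.

## 1 Introduction

The categories of a microbiome data set are partly chosen by the analyst. Sequence variants are merged into genera, rare genera are merged into a class called "Other", and some reads receive the wrong label. It is therefore important to know which conclusions of a regression analysis depend on these steps.

The question is pressing for the Dirichlet-multinomial mixture regression (DMMR) model of Liu et al. (2025). That model introduces a symmetric link based on the centered log-ratio (clr) transformation and penalizes the size of each covariate effect on that scale. Following Li et al. (2022), it then decides whether each effect is shared by all clusters. In its application to childhood asthma, lowering the abundance cutoff for "Other" changed the list of heterogeneous covariates. Both the size and the homogeneity of an effect are defined through the link, so one may ask whether a different link would behave better.

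Two lines of earlier work bear on this question. The first fixes the log-ratio scale and examines its behavior. Egozcue and Pawlowsky-Glahn (2005) observed that amalgamation is nonlinear on this scale, and Erb and Ay (2021) proved that it nevertheless cannot increase Aitchison distance. Hilbert's projective metric, which is a norm of clr differences, does not increase under positive linear maps (Birkhoff, 1957; Nielsen and Sun, 2023). Kohlberg and Pratt (1982) characterized it among projective metrics by this kind of contraction.

The second line derives a geometry from its behavior under data processing. Chentsov (1982) characterized the Fisher metric among Riemannian metrics. He also classified the invariant affine connections, of which only the exponential and mixture connections are flat (see Amari and Nagaoka, 2000). Jiao et al. (2014) characterized Kullback–Leibler divergence among Bregman divergences on three or more categories. Mu et al. (2021) and Balsubramani (2026) described the monotone divergences that are additive over independent samples.

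These results do not determine a link from the behavior of its effect sizes. An effect size is an arbitrary function of a difference taken in unknown coordinates, and it need not be Riemannian, Bregman or additive. Chentsov's theorem on connections is the closest result, since his two flat connections correspond to the two links found here. However, it assumes smoothness, and it assumes that splitting categories respects the affine structure. We assume only an inequality for one scalar function at one fixed number of taxa. The affine structure has to be derived, and the main obstacle is that geodesics of a normed space need not be straight.

In this work, we classify all pairs of a link and an effect size that satisfy the data-processing inequality. The classification singles out the clr link among all links with an unconstrained linear predictor. It also excludes the Euclidean norm, whatever the link. We then determine when homogeneity can survive pooling, and we find the minimax amount of heterogeneity that pooling creates under a symmetric link.

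Section 2 sets up the framework and Section 3 states the results. Section 4 gives two worked examples, and Section 5 returns to the asthma study. Section 6 concludes. Proofs are in the Supplement.

## 2 Link Function Framework

### 2.1 Overview of DMMR

Let $\mathbb S^{p-1}$ be the open simplex of compositions of $p$ taxa, and let $\mathbb H=\{b\in\mathbb R^p:\sum_j b_j=0\}$. In DMMR, a sample with covariates $x$ belongs to cluster $k$ with probability $\pi_k$. Its counts are then Dirichlet-multinomial with dispersion $\theta_k$ and mean composition $\alpha^{[k]}(x)$, where
$$
g\big(\alpha^{[k]}(x)\big)=\beta_0^{[k]}+B^{[k]\mathrm T}x,\qquad g(\alpha)=\operatorname{clr}(\alpha)=\Big(\log\alpha_j-\tfrac1p\textstyle\sum_i\log\alpha_i\Big)_{j\le p}.
$$
The effect of a covariate in cluster $k$ is the corresponding row of $B^{[k]}$. It is *homogeneous* if it does not depend on $k$, and *heterogeneous* otherwise.

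### 2.2 General Links and Effect Sizes

A *link* is a homeomorphism $g$ from $\mathbb S^{p-1}$ onto an open subset $U$ of a real vector space $V$ of dimension $p-1$. Two links are *equivalent* if they differ by an invertible affine map, in which case they define the same regression model. For example, the additive, isometric and centered log-ratio links are equivalent. The *identity link* is $\alpha\mapsto\alpha-\mathbf 1/p$.

A link is *full* if $U=V$, so that the linear predictor is unconstrained. It is *symmetric* if $V=\mathbb H$ and $g(\sigma\alpha)=\sigma g(\alpha)$ for every permutation $\sigma$ of the taxa.

The *effect* that moves $\alpha$ to $\alpha'$ is $b=g(\alpha')-g(\alpha)$. An *effect size* is any continuous function $N$ on $U-U$ with $N(0)=0$ and $N(b)>0$ for $b\ne0$. This covers all norms and the usual nonconvex group penalties. Two examples on $\mathbb H$ are
$$
\operatorname{osc}(b)=\max_j b_j-\min_j b_j,\qquad \operatorname{tv}(b)=\tfrac12\textstyle\sum_j|b_j|.
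$$
They give Hilbert's metric $d_H(\alpha,\alpha')=\operatorname{osc}(\log\alpha'-\log\alpha)$ and the total variation distance $d_{TV}(\alpha,\alpha')=\operatorname{tv}(\alpha'-\alpha)$.

### 2.3 Pooling and Heterogeneity Pursuit

A *channel* is a nonnegative matrix $T$ with unit column sums and no zero row. If a read from taxon $j$ is recorded as taxon $i$ with probability $T_{ij}$, the mean composition changes from $\alpha$ to $T\alpha$. Such processing does not use the covariates, so it should not make their effects larger. We call $(g,N)$ *monotone* if
$$
N\big(g(T\alpha')-g(T\alpha)\big)\le N\big(g(\alpha')-g(\alpha)\big)\tag{1}
$$
for all $\alpha,\alpha'\in\mathbb S^{p-1}$ and all $p\times p$ channels $T$.

A *pool* is a set $S$ of taxa with $2\le|S|\le p-1$. The map $\Pi_S$ replaces the abundances in $S$ by their sum. It turns Dirichlet-multinomial counts with mean $\alpha$ into Dirichlet-multinomial counts with mean $\Pi_S\alpha$ and the same dispersion.

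We say that $g$ *preserves homogeneity under* $S$ if there is a link $g_S$ on the pooled simplex such that
$$
g_S(\Pi_S\alpha')-g_S(\Pi_S\alpha)\quad\text{depends on }(\alpha,\alpha')\text{ only through}\quad g(\alpha')-g(\alpha).
$$
In words, two clusters that share an effect before pooling also share one afterwards, whatever their intercepts.

## 3 Theoretical Results

We assume $p\ge3$ throughout this section.

### 3.1 Effect Sizes

**Theorem 3.1 (Classification of Monotone Links).** *The pair $(g,N)$ is monotone if and only if, after passing to an equivalent link, one of the following holds:*

1. *$g$ is the clr link and $N(b)=\varphi(\operatorname{osc}(b))$;*
2. *$g$ is the identity link and $N(b)=\varphi(\operatorname{tv}(b))$.*

*Here $\varphi$ is continuous, nondecreasing, and zero only at $0$. In particular, up to equivalence, the clr link is the only full link that admits a monotone effect size.*

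Thus tree logits, the multinomial probit link, and power transformations with exponent other than $0$ or $1$ admit no monotone effect size at all. Supplement A shows that the theorem fails for $p=2$.

The classification can also be stated with pooling alone, using Chentsov's requirement that a reduction which loses no information should change nothing.

**Corollary 3.2 (Characterization by Pooling).** *For each $p\ge3$, let $g_p$ be a link and $N_p$ an effect size, and put $D_p(\alpha,\alpha')=N_p(g_p(\alpha')-g_p(\alpha))$. Suppose that every map $\Pi$ that merges $p$ taxa into $p'\ge3$ labeled classes satisfies*
$$
D_{p'}(\Pi\alpha,\Pi\alpha')\le D_p(\alpha,\alpha'),
$$
*with equality when the fold change $\alpha'_j/\alpha_j$ is constant within each class. Then the same alternative of Theorem 3.1 holds for all $p$, with the same $\varphi$.*

### 3.2 Heterogeneity

**Theorem 3.3 (Preservation of Homogeneity).**

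*(a) A link preserves homogeneity under every pool if and only if it is equivalent to the identity link.*

*(b) Given a family of pools, some full link preserves homogeneity under all of them if and only if any two are nested or disjoint. No full symmetric link preserves homogeneity under even one pool.*

*(c) If a symmetric link is not equivalent to the identity link, there are pairs $(\alpha,\alpha')$ and $(\gamma,\gamma')$ with the same effect such that $\alpha'_1-\alpha_1=-(\gamma_1'-\gamma_1)\ne0$.*

By part (c), once taxon 1 is compared with all other taxa combined, a homogeneous effect can raise it in one cluster and lower it in another. The links that realize part (b) are tree logits, as in Wang and Zhao (2017). The obstruction in part (b) is a failure of variation independence, akin to the one that Bergsma and Rudas (2002) studied for marginal models.

**Corollary 3.4 (Three Incompatible Properties).** *Fix a pool $S$. A link can have any two of the following properties, but not all three: it is full; it admits a monotone effect size; it preserves homogeneity under $S$.*

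We next measure how much heterogeneity pooling can create. Let $A_S$ be the channel that replaces the abundances in $S$ by their mean. It pools $S$ while keeping $p$ labels, so the result can be read on the original scale. For a full symmetric link, a cluster with intercept $\eta$ and effect $b$ has pooled effect
$$
e_S(\eta,b)=g\big(A_Sg^{-1}(\eta+b)\big)-g\big(A_Sg^{-1}(\eta)\big).
$$

**Theorem 3.5 (Minimax Spurious Heterogeneity).** *For every full symmetric link and every permutation-invariant norm on $\mathbb H$,*
$$
\sup_{S,\ \eta,\ \eta',\ b\ne0}\frac{\|e_S(\eta,b)-e_S(\eta',b)\|}{\|b\|}\ge1 .
$$
*Equality holds for the clr link with the norm $\operatorname{osc}$.*

Under the clr link, the spurious heterogeneity can be located exactly.

**Proposition 3.6 (Pooling in DMMR).** *Consider DMMR with one binary covariate and homogeneous effect $b$. Let $\rho^{[k]}$ be the composition within $S$ in cluster $k$ at $x=0$. The pooled counts follow DMMR exactly, and the effect in cluster $k$ is the centered version of*
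$$
\big((b_j)_{j\notin S},\,c_k\big),\qquad c_k=\log\textstyle\sum_{j\in S}\rho^{[k]}_je^{b_j}.
$$
*Let $\omega$ be the range of $(b_j)_{j\in S}$. If $\omega>0$ and there are at least two clusters, the pooled effect is heterogeneous for almost every choice of intercepts. Moreover, with $\Lambda=d_H(\rho^{[k]},\rho^{[k']})$,*
$$
|c_k-c_{k'}|\le2\log\frac{1+e^{(\Lambda+\omega)/2}}{e^{\Lambda/2}+e^{\omega/2}},\tag{2}
$$
*and equality is attainable for all $\Lambda$ and $\omega$.*

The inequality behind (2) is of a classical type. Compare Birkhoff (1957) and the confounding bounds of Yanagawa (1984).

## 4 Numerical Illustration

**Heterogeneity created by pooling.** Take three taxa and a covariate that multiplies their abundances by $(1,3,1/3)$, up to normalization, in both of two clusters. Pool taxa 2 and 3, and let $\rho^{[1]}=(0.9,0.1)$ and $\rho^{[2]}=(0.1,0.9)$. The covariate then multiplies the ratio of "Other" to taxon 1 by $41/15\approx2.73$ in the first cluster and by $0.6$ in the second. The pooled model is correctly specified, so a larger sample will only confirm this heterogeneity.

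**Inflation of the Euclidean norm.** Take $p=24$ and a covariate that raises the log abundance of one taxon by $t$ relative to all others. Spread the reads of that taxon evenly over 12 labels, and spread all other reads evenly over the remaining 12. The Euclidean norm of the clr effect grows from $t\sqrt{23/24}$ to $t\sqrt6$, a factor of about $2.5$. The range $\operatorname{osc}$ stays equal to $t$.

## 5 Implications for the Upper-airway Microbiota Study

Liu et al. (2025) used abundance cutoffs of 0.5% and 0.1%, which gave 24 and 41 categories. Nasal steroid use was selected as heterogeneous at the first cutoff, and viral infection took its place at the second. We have not reanalyzed these data, and sampling variation may account for the change. Our results concern population parameters, and they suggest three points for such an analysis.

First, under the clr link, pooling leaves the log ratios among retained taxa unchanged. Heterogeneity in these ratios cannot be a pooling artifact, whereas heterogeneity confined to "Other" can be. It is therefore useful to report the two separately.

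Second, the pools produced by successive cutoffs are nested. By Theorem 3.3(b), one tree link preserves homogeneity at all cutoffs. The price is the loss of symmetry and of a monotone effect size.

Third, if the clr link is kept, effects at different resolutions are best compared through the range of the log fold changes. By Corollary 3.2, this choice is unique up to a nondecreasing transformation.

## 6 Discussion

We have shown that the clr link is forced by two requirements: an unconstrained linear predictor, and some notion of effect size that data processing cannot increase. The same two requirements make homogeneity depend on taxonomic resolution. Among full symmetric links, this dependence cannot be removed or even reduced in the worst case.

Several questions remain open. We do not know which other links attain the bound in Theorem 3.5. Theorem 3.3(b) treats pools one at a time, and families of general partitions, such as the margins of a contingency table, allow further possibilities. Finally, we have not studied the finite-sample behavior of DMMR with $\operatorname{osc}$ in place of the Euclidean group penalty.

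# Supplement

## A Additional Details on the Formulation

Theorem 3.1 fails if any of the following three conditions is dropped.

*Three taxa.* Let $p=2$ and $g(x,1-x)=G(x)$, where $f=1/G'$ is positive, concave and symmetric about $1/2$. Up to the reflection $x\mapsto1-x$, a channel acts as $x\mapsto\lambda x+(1-\lambda)y$ with $\lambda,y\in[0,1]$. Concavity gives $f(\lambda x+(1-\lambda)y)\ge\lambda f(x)$, so $N(b)=|b|$ is monotone. The logit, probit, arcsine and identity links all qualify. Jiao et al. (2014) found a similar exception for divergences on two categories.

*Continuity.* The function $N(b)=\mathbf 1\{b\ne0\}$ satisfies (1) for every link.

*Dimension.* The map $\alpha\mapsto\sqrt\alpha\in\mathbb R^p$ with the Euclidean norm gives Hellinger distance, which satisfies (1). Its image is curved and contains no line segment, so it cannot carry a linear predictor.

## B Proof

We use one external result beyond standard convexity and topology.

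**Mankiewicz's theorem (1972).** *An isometry from a connected open subset of a real normed space onto an open subset of another real normed space is the restriction of an affine isometry.*

Given a link $g$ and a norm on $V$, let $d(\alpha,\alpha')$ be the infimum of the lengths of paths in $U$ from $g(\alpha)$ to $g(\alpha')$. Then $d(\alpha,\alpha')\ge\|g(\alpha')-g(\alpha)\|$, with equality if the segment between the two points lies in $U$. We call $d$ *monotone* if no $p\times p$ channel increases it. We write $e_j$ for the standard basis vectors.

### B.1 Preliminary Lemmas

The first lemma is a special case of Blackwell's (1953) comparison of experiments.

**Lemma B.1.** *Let $x\ne x'$ in $\mathbb S^1$ have ratios $x_i'/x_i$ equal to $r<1<R$. If $\gamma,\gamma'\in\mathbb S^{p-1}$ satisfy $r\le\gamma_j'/\gamma_j\le R$ for all $j$, then some $p\times2$ channel maps $(x,x')$ to $(\gamma,\gamma')$.*

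*Proof.* Order the coordinates so that $x'=(rx_1,Rx_2)$, which gives $x_1=(R-1)/(R-r)$. The vectors $a=(R\gamma-\gamma')/(R-r)$ and $a'=(\gamma'-r\gamma)/(R-r)$ are nonnegative, with sums $x_1$ and $x_2$. They satisfy $a+a'=\gamma$ and $ra+Ra'=\gamma'$. Use the columns $a/x_1$ and $a'/x_2$. ∎

**Lemma B.2.** *If $(g,N)$ is monotone, then $d$ is monotone for some norm on $V$.*

*Proof.* Replacing $N(b)$ by $\max\{N(b),N(-b)\}$ preserves (1), so assume that $N$ is even. Fix a Euclidean norm $|\cdot|$ and a closed ball $\{|b|\le\delta\}\subset U-U$. For $r>0$, put
$$
B_r=\{b:|b|\le\delta,\ N(b)\le r\},\qquad\varepsilon_r=\max_{b\in B_r}|b|,\qquad C_r=\varepsilon_r^{-1}\operatorname{conv}B_r .
$$
Since $N$ is continuous and vanishes only at $0$, we have $\varepsilon_r>0$ and $\varepsilon_r\to0$ as $r\downarrow0$. Along some sequence $r\downarrow0$, the sets $C_r$ converge in Hausdorff distance to a compact, convex, centrally symmetric set $C$ containing a unit vector.

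For a channel $T$, write $\tilde T=g\circ T\circ g^{-1}$. We claim that, for $t>0$,
$$
[\eta,\eta']\subset U\ \text{ and }\ \eta'-\eta\in tC\quad\Longrightarrow\quad\tilde T\eta'-\tilde T\eta\in tC.\tag{S1}
$$
Choose $c_r\in C_r$ with $c_r\to(\eta'-\eta)/t$. By Carathéodory's theorem, $\varepsilon_rc_r=\sum_{i=1}^p\lambda_ib_i$ is a convex combination of points $b_i\in B_r$. Let $n=\lfloor t/\varepsilon_r\rfloor$, and walk through the points
$$
\eta^{(m)}=\eta+\textstyle\sum_i\lfloor m\lambda_i\rfloor b_i,\qquad m=0,\dots,n,
$$
adding one $b_i$ at each step. The walk has at most $n$ steps. Each visited point is within $p\varepsilon_r$ of some $\eta+m\varepsilon_rc_r$ with $0\le m\le n$, and $\eta^{(n)}\to\eta'$.

For small $r$, the walk therefore stays in a fixed compact neighborhood of $[\eta,\eta']$ in $U$, on which $\tilde T$ is uniformly continuous. Each increment of the image walk then has Euclidean length at most $\delta$. By (1), its effect size is at most $r$, so it lies in $B_r$. Hence
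$$
\tilde T\eta^{(n)}-\tilde T\eta\in n\operatorname{conv}B_r\subset tC_r,
$$
and (S1) follows in the limit.

Now choose distinct $\eta=g(\alpha)$ and $\eta'=g(\alpha')$ that satisfy the hypothesis of (S1), and pool $(\alpha,\alpha')$ into two distinct binary compositions. Fix $\gamma$. By Lemma B.1, for every $\gamma'$ near $\gamma$ some $p\times p$ channel maps $(\alpha,\alpha')$ to $(\gamma,\gamma')$. So $tC$ contains a neighborhood of $0$, and $C$ is the unit ball of a norm. The chords of a sufficiently finely divided path in $U$ lie in $U$. By (S1), channels therefore do not increase the lengths of paths in this norm. ∎

**Lemma B.3.** *(a) If $d(\alpha,\alpha')$ is attained by a path in $U$, then $d(\alpha,\alpha')=\|g(\alpha')-g(\alpha)\|$.*

*(b) A bijection between connected open subsets of normed spaces that preserves path distances is the restriction of an affine isometry.*

*Proof.* (a) Let $c:[0,1]\to U$ be a shortest path, with length $L$ and endpoints $\eta,\eta'$. For small $\varepsilon>0$, the path $(1-\varepsilon)c(s)+\varepsilon\{(1-s)\eta+s\eta'\}$ lies in $U$ and has the same endpoints. Thus $L\le(1-\varepsilon)L+\varepsilon\|\eta'-\eta\|$, which gives $L\le\|\eta'-\eta\|$.

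(b) Small balls for the path distance are norm balls, and the two distances agree on them. By Mankiewicz's theorem, the map is locally an affine isometry. Connectedness completes the proof. ∎

### B.2 The Case of Three Taxa

**Proposition B.4.** *If $p=3$ and $d$ is monotone, then $d$ is a positive multiple of $d_H$ or of $d_{TV}$.*

*Proof.* **Step 1: symmetry and geodesics.** Permutations and their inverses are channels, so they preserve $d$. By Lemma B.3(b), they act on $V$ by affine isometries. Translate $g$ so that the uniform composition maps to $0$. The action is then linear, and $0$ is its only fixed vector.

For $x,\rho\in(0,1)$, put
$$
\mu_\rho(x)=\big(x,\ (1-x)\rho,\ (1-x)(1-\rho)\big),\qquad\mu=\mu_{1/2}.
$$
These curves also appear in Jiao et al. (2014). The curve $g\circ\mu$ is the set of points of $U$ fixed by the transposition $(23)$. It is therefore an open interval in a line, and
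$$
g(\mu(x))=(G(x)+h)f_1 .
$$
Here $\|f_1\|=1$, the function $G$ is continuous and strictly increasing, $G(1/2)=0$, and $h=-G(1/3)$.

Let $f_2$ and $f_3$ be the images of $f_1$ under $(12)$ and $(13)$. Permutations permute the $f_j$, so $f_1+f_2+f_3=0$. The vectors $f_1,f_2$ are independent, since otherwise $f_1$ would be fixed by every permutation. We write $\eta=g(\alpha)=\sum_j\eta_jf_j$, so that the differences $\eta_i-\eta_j$ are well defined.

The difference $\eta_i-\eta_j$ vanishes exactly when $\alpha_i=\alpha_j$. The set $\{\alpha_i>\alpha_j\}$ is connected, and its image contains $tf_i$ for small $t>0$. Hence $\eta_i-\eta_j$ has the sign of $\alpha_i-\alpha_j$.

Since $g\circ\mu$ is straight, $d(\mu(x),\mu(y))=|G(x)-G(y)|$. The channel $\alpha\mapsto\mu(\alpha_j)$ gives
$$
|G(\alpha_j)-G(\alpha_j')|\le d(\alpha,\alpha').\tag{S2}
$$
The channel $\alpha\mapsto\mu(1-\alpha_1)$ is an involution on the curve $\mu$, so it preserves $d$ there. Hence
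$$
G(1-x)=-G(x).\tag{S3}
$$
The channel $\alpha\mapsto\mu_\rho(\alpha_1)$ shows that the arc of $g\circ\mu_\rho$ between $x$ and $y$ has length at most $|G(x)-G(y)|$. By (S2), this arc is a shortest path. Lemma B.3(a) then gives
$$
\|g(\mu_\rho(x))-g(\mu_\rho(y))\|=|G(x)-G(y)|.\tag{S4}
$$
The same holds after any permutation of the taxa.

**Step 2: if $G$ is bounded, the link is the identity.** Rescale the norm so that $G$ has range $(-1/2,1/2)$, and let $P_j=(1/2+h)f_j$.

We first show that $g(\alpha)\to P_1$ as $\alpha\to e_1$. The composition $\alpha^*=(\alpha_1,\alpha_3,\alpha_3)/(\alpha_1+2\alpha_3)$ has the same ratio of taxon 1 to taxon 3 as $\alpha$. By (S4) for taxon 2,
$$
\|g(\alpha)-g(\alpha^*)\|=|G(\alpha_2)-G(\alpha_2^*)|\to0 .
$$
Since $\alpha^*=\mu(\alpha_1^*)$, we also have $g(\alpha^*)\to P_1$, as required. Letting $y\to1$ in (S4) now yields
$$
\|g(\alpha)-P_j\|=\tfrac12-G(\alpha_j),\qquad j=1,2,3.\tag{S5}
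$$
Letting $\alpha\to e_i$ gives $\|P_i-P_j\|=1$ for $i\ne j$.

Let $Q=(P_2+P_3)/2=-P_1/2$, so that $0<\|Q-P_1\|\le1$. The curve $g\circ\mu$ is the open segment of length one that starts at $P_1$ and points toward $Q$. If $\|Q-P_1\|<1$, then $Q=g(\alpha)$ for some $\alpha$. Since $\|Q-P_2\|=\|Q-P_3\|=1/2$, equation (S5) would give $\alpha_2=\alpha_3=1/2$, which is impossible. Thus $\|Q-P_1\|=1$.

The hexagon with vertices $P_i-P_j$ now has all its vertices and edge midpoints on the unit sphere. By convexity it is the unit ball. In other words,
$$
\Big\|\sum_jv_jP_j\Big\|=\max_j|v_j|=\operatorname{tv}(v)\qquad\text{whenever }\sum_jv_j=0 .
$$
Write $g(\alpha)=\sum_j\lambda_jP_j$ with $\sum_j\lambda_j=1$. By (S5), $|1-\lambda_j|<1$, so every $\lambda_j$ is positive. Consequently $\|g(\alpha)-P_j\|=1-\lambda_j$, and $\lambda_j=F(\alpha_j)$ with $F=G+1/2$.

From $\sum_jF(\alpha_j)=1$ and (S3), we obtain $F(x)+F(y)=F(x+y)$ whenever $x,y>0$ and $x+y<1$. Since $F$ is continuous and $F(1/2)=1/2$, it follows that $F(x)=x$. Hence $g(\alpha)=\sum_j\alpha_jP_j$ and $d=d_{TV}$.

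**Step 3: if $G$ is unbounded, the link is full and the norm is the range.** By (S3), $G$ maps $(0,1)$ onto $\mathbb R$. Suppose that $U\ne V$. Then some segment lies in $U$ except for one endpoint. Along it, each $G(\alpha_j)$ is bounded by (S2), so $\alpha$ stays in a compact subset of the simplex. This forces the endpoint to lie in $U$, a contradiction. Thus $U=V$ and $d(\alpha,\alpha')=\|g(\alpha')-g(\alpha)\|$.

Apply (S2) to $\mu(1-\varepsilon)$ and its image under $(12)$. With $t=G(1-\varepsilon)+h$, this gives
$$
t\|f_1-f_2\|\ge G(1-\varepsilon)-G(\varepsilon/2)\ge2G(1-\varepsilon)=2(t-h).
$$
Letting $\varepsilon\to0$ shows that $\|f_1-f_2\|=2$. The hexagon with vertices $\pm f_j$ has edge midpoints $(f_i-f_j)/2$, so it is the unit ball. Therefore
$$
\|\eta\|=\max_j\eta_j-\min_j\eta_j .
$$

**Step 4: a functional equation in the unbounded case.** For $x<y$, put $\lambda=(1-y)/(1-x)$. The channel $\alpha\mapsto\lambda\alpha+(1-\lambda)e_1$ maps $\mu_\rho(x)$ to $\mu_\rho(y)$ for every $\rho$. Hence
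$$
\|g(\mu_\rho(x))-g(\mu_{\rho'}(x))\|\ \text{ is nonincreasing in }x.\tag{S6}
$$

Fix $\rho\ge1/2$ and put $\eta(t)=g(\mu_\rho(G^{-1}(t)))$ for $t\in\mathbb R$. By (S4), $\|\eta(t)-\eta(s)\|=|t-s|$. So every difference $\eta_i(t)-\eta_j(t)$ is 1-Lipschitz, and on each interval $[-n,n]$ one of them has slope one throughout. Some pair $(i,j)$ works for infinitely many $n$, and then $\eta_i(t)-\eta_j(t)-t$ is constant on $\mathbb R$.

By (S6) with $\rho'=1/2$, the vector $\eta(t)-tf_1$ stays bounded as $t\to+\infty$. This forces $i=1$. We can also take $j=2$. Indeed, if $j=3$, then
$$
\eta_2-\eta_3=(\eta_1-\eta_3)-(\eta_1-\eta_2)
$$
is nondecreasing in $t$. But (S6) with $\rho'=1-\rho$ says that $2|\eta_2-\eta_3|=2(\eta_2-\eta_3)$ is nonincreasing. So $\eta_2-\eta_3$ is constant, and $j=2$ works as well.

We have shown that there is a function $k$ on $(0,1]$ such that $\eta=g(\alpha)$ satisfies
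$$
\eta_1-\eta_2=G(\alpha_1)+k(\alpha_3/\alpha_2)\qquad\text{whenever }\alpha_3\le\alpha_2.\tag{S7}
$$
Taking $\alpha=(1,1,w)/(2+w)$ gives
$$
k(w)=-G\big(1/(2+w)\big).\tag{S8}
$$
Now add (S7) to its version with taxa 1 and 2 exchanged, at $\alpha=(x,1-x-z,z)$. Using (S3), we obtain, for every $x\in(0,1)$ and all small $z>0$,
$$
G(x+z)-G(x)=k\Big(\frac zx\Big)+k\Big(\frac z{1-x-z}\Big).\tag{S9}
$$

**Step 5: solving the equation.** For $0<\lambda\le1$ and $x<y$, the channel $\alpha\mapsto\mu(\lambda\alpha_1)$ gives
$$
G(\lambda y)-G(\lambda x)\le G(y)-G(x).
$$
Hence the continuous function $s\mapsto G(e^s)$ is convex. So $G$ has finite one-sided derivatives with $G'_-\le G'_+$. By (S3), $G'_\pm(x)=G'_\mp(1-x)$, which gives the reverse inequality. Thus $G$ is differentiable.

By (S8), $k(w)=cw+o(w)$ as $w\downarrow0$, where $c=G'(1/2)/4$. Dividing (S9) by $z$ and letting $z\downarrow0$ gives $G'(x)=c/x+c/(1-x)$. Therefore $c>0$ and
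$$
G(x)=c\log\frac x{1-x},\qquad k(w)=c\log(1+w).
$$
Equation (S7) becomes $\eta_1-\eta_2=c\log(\alpha_1/\alpha_2)$ whenever $\alpha_3\le\alpha_2$. When $\alpha_1\ge\alpha_2\ge\alpha_3$, this identity and its permuted version give both $\eta_1-\eta_2=c\log(\alpha_1/\alpha_2)$ and $\eta_3-\eta_1=c\log(\alpha_3/\alpha_1)$. By symmetry, $\eta_i-\eta_j=c\log(\alpha_i/\alpha_j)$ for all $\alpha$, $i$ and $j$. Hence $d=c\,d_H$. ∎

### B.3 Proof of Theorem 3.1

**Sufficiency.** Each ratio $(T\alpha')_i/(T\alpha)_i$ is a weighted average of the ratios $\alpha_j'/\alpha_j$, so channels do not increase $d_H$. By the triangle inequality, they do not increase $d_{TV}$.

**Reduction to three taxa.** Suppose that $(g,N)$ is monotone, and take the norm from Lemma B.2. Let $E:\mathbb S^2\to\mathbb S^{p-1}$ split the third coordinate evenly among taxa $3,\dots,p$, and let $\Pi$ pool these taxa again.

The set $g(E\,\mathbb S^2)$ consists of the points of $U$ fixed by all permutations of $\{3,\dots,p\}$. By Lemma B.3(b), it equals $U\cap A$ for an affine subspace $A$. It is open in $A$ and homeomorphic to $\mathbb S^2$, so $\dim A=2$. After a translation, $g\circ E$ is thus a link on three taxa.

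The channel $E\Pi$ retracts paths in $U$ onto $U\cap A$ without lengthening them. So the path distance of this link is $d(E\gamma,E\gamma')$. It is monotone, because $ET\Pi$ is a channel whenever $T$ is a $3\times3$ channel. By Proposition B.4,
$$
d(E\gamma,E\gamma')=cD(\gamma,\gamma'),\qquad\text{where }c>0\text{ and }D\in\{d_H,d_{TV}\}.
$$

**The link.** We show that $d=cD$ on all of $\mathbb S^{p-1}$. Let $\alpha\ne\alpha'$.

For the lower bound, merge the taxa into three nonempty classes by a map $\Pi'$ that preserves $D(\alpha,\alpha')$. For $d_H$, use a taxon with the largest fold change, a taxon with the smallest, and the rest. For $d_{TV}$, refine the partition formed by $\{j:\alpha_j'>\alpha_j\}$ and its complement. The channel $E\Pi'$ then gives $d(\alpha,\alpha')\ge cD(\alpha,\alpha')$.

For the upper bound, it suffices to find $\gamma,\gamma'\in\mathbb S^2$ with $D(\gamma,\gamma')=D(\alpha,\alpha')$, together with a $p\times3$ channel $T$ that maps $(\gamma,\gamma')$ to $(\alpha,\alpha')$. The channel $T\Pi$ then gives $d(\alpha,\alpha')\le cD(\alpha,\alpha')$.

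- For $d_H$, take the binary pair whose ratios are the extreme values of $\alpha'_j/\alpha_j$, and split its first coordinate into halves. Lemma B.1 supplies $T$.
- For $d_{TV}$, put $\delta=d_{TV}(\alpha,\alpha')$ and $a_\pm=(\alpha'-\alpha)_\pm/\delta$, the normalized positive and negative parts. For small $\varepsilon>0$, take $\gamma=(\varepsilon,\delta+\varepsilon,1-\delta-2\varepsilon)$ and $\gamma'=(\delta+\varepsilon,\varepsilon,1-\delta-2\varepsilon)$. Let $T$ have columns $a_+$, $a_-$ and $\{\min(\alpha,\alpha')-\varepsilon a_+-\varepsilon a_-\}/(1-\delta-2\varepsilon)$.

Thus $d=cD$. Now $d_H$ is the path distance of the clr link with norm $\operatorname{osc}$, and $d_{TV}$ is that of the identity link with norm $\operatorname{tv}$. By Lemma B.3(b), $g$ is equivalent to one of these links.

**The effect size.** Let $g$ be one of the two links, and let $\nu$ be the corresponding norm. We show that $0<\nu(b')<\nu(b)$ implies $N(b')\le N(b)$. By (1), it suffices to find a pair with effect $b$ that some channel maps to a pair with effect $b'$.

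For the clr link, where the conclusion is close to that of Kohlberg and Pratt (1982), take any pair $(\gamma,\gamma')$ with effect $b'$. Choose $r<1<R$ such that $R/r=e^{\operatorname{osc}(b)}$ and all ratios $\gamma_j'/\gamma_j$ lie strictly between $r$ and $R$. Let $i$ minimize $b_i$ and let $j$ maximize $b_j$. Let $\alpha$ approach the boundary point
$$
\frac{R-1}{R-r}\,e_i+\frac{1-r}{R-r}\,e_j,
$$
and let $\alpha'$ be obtained from $\alpha$ by the effect $b$. Pooling all taxa except $j$ gives a binary pair whose ratios tend to $r$ and $R$. Lemma B.1 therefore applies once $\alpha$ is close enough to the boundary point.

For the identity link, put $\kappa=\operatorname{tv}(b')/\operatorname{tv}(b)<1$. Let column $j$ of $T$ be $(1-\kappa)\mathbf 1/p+\kappa b'_\pm/\operatorname{tv}(b')$, with the plus sign exactly when $b_j>0$. Then $T$ is a channel and $Tb=b'$.

Finally, if $\nu(b')=\nu(b)>0$, then $N((1-\varepsilon)b')\le N(b)$ for all $\varepsilon\in(0,1)$. Continuity and an exchange of roles give $N(b')=N(b)$. Hence $N=\varphi\circ\nu$ with $\varphi$ as stated. ∎

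### B.4 Proof of Corollary 3.2

Let $T$ be a $p\times p$ channel. Split $\alpha$ into the cells $T_{ij}\alpha_j$ with $T_{ij}>0$, and do the same for $\alpha'$. Merging cells with the same $j$ recovers $(\alpha,\alpha')$, and fold changes are constant within these classes. Merging cells with the same $i$ gives $(T\alpha,T\alpha')$. The two hypotheses therefore imply (1), and Theorem 3.1 applies for each $p$.

The equality hypothesis also gives $D_p(E\gamma,E\gamma')=D_3(\gamma,\gamma')$, and $E$ preserves both $d_H$ and $d_{TV}$. There are pairs in $\mathbb S^2$ with $d_H=1$ and $d_{TV}$ arbitrarily small, so $D_p$ and $D_3$ cannot belong to different alternatives. The same identity shows that they have the same $\varphi$. ∎

### B.5 Proof of Theorem 3.3 and Corollary 3.4

We use two observations.

First, if $g$ preserves homogeneity under $S$, then $\Phi_S=g_S\circ\Pi_S\circ g^{-1}$ is affine. Indeed, $\Phi_S(\eta+b)-\Phi_S(\eta)=\Phi_S(\eta)-\Phi_S(\eta-b)$ on every ball in $U$, the map $\Phi_S$ is continuous, and $U$ is connected.

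Second, suppose that the $F_j$ are continuous and that $\sum_jF_j(y_j)$ is constant on an open subset of a hyperplane $\sum_jy_j=\text{const}$. Then the $F_j$ are locally affine with a common slope. This is Pexider's equation. For small $t$, it gives $F_i(y_i+t)-F_i(y_i)=F_j(y_j)-F_j(y_j-t)$, and $y_i,y_j$ can be varied independently because $p\ge3$.

**(a)** The identity link preserves homogeneity because $\Pi_S$ is linear. Conversely, pool all taxa except $j$. The first observation gives $h_j(\alpha_j)=\ell_j(g(\alpha))$ for a continuous, strictly monotone function $h_j$ and a linear functional $\ell_j$.

Since $\dim V=p-1$, there is a nontrivial relation $\sum_jc_j\ell_j=0$. Thus $\sum_jc_jh_j(\alpha_j)=0$ on the simplex. By the second observation, the functions $c_jh_j$ are affine with a common slope. This slope is nonzero because some $c_j$ is nonzero. Hence every $h_j$ is affine, and so is $g^{-1}$.

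**(b)** Let $g$ be full and preserve homogeneity under $S$. By the first observation, there is a linear subspace $W_S$ such that $\Pi_S\alpha=\Pi_S\alpha'$ if and only if $g(\alpha')-g(\alpha)\in W_S$.

Suppose that $g$ also preserves homogeneity under $S'$, and that there are taxa $i\in S\setminus S'$, $j\in S\cap S'$ and $l\in S'\setminus S$. Start from $\alpha$ with $\alpha_i>1/2$. Move mass within $S$ to obtain $\alpha'$ with $\alpha'_j>1/2$. Then move mass within $S'$ to obtain $\alpha''$ with $\alpha''_l>1/2$. Since $g$ is full, we can define
$$
\gamma=g^{-1}\big(g(\alpha)+g(\alpha'')-g(\alpha')\big).
$$
Then $g(\gamma)-g(\alpha)\in W_{S'}$ and $g(\alpha'')-g(\gamma)\in W_S$. It follows that $\gamma_i=\alpha_i>1/2$ and $\gamma_l=\alpha''_l>1/2$, which is impossible. So $S$ and $S'$ are nested or disjoint.

Conversely, pools that are pairwise nested or disjoint form a rooted tree together with the singletons and the set of all taxa. At each internal node, record the log ratios of the total abundances of its children to that of its first child. These coordinates define a full link. Deleting the coordinates attached to nodes contained in $S$ leaves a link of $\Pi_S\alpha$, so homogeneity is preserved under $S$.

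Finally, a symmetric link that preserves homogeneity under $S$ does so under every permuted copy of $S$. Exchanging one member of $S$ for a nonmember gives a copy that is neither nested with $S$ nor disjoint from it. Such a link therefore cannot be full.

**(c)** Suppose that some pair $(\alpha,\alpha')$ with $\alpha_1'\ne\alpha_1$ has effect $b=t(e_i-e_j)$, where $i,j\ge2$. Let $\sigma=(ij)$. The pair $(\gamma,\gamma')=(\sigma\alpha',\sigma\alpha)$ has effect $-\sigma b=b$, and its first coordinate changes by the opposite amount.

If no such pair exists, then $\alpha_1$ is locally a continuous function of the first coordinate $\eta_1$ of $\eta=g(\alpha)$. By symmetry, each $\alpha_j$ is locally a continuous function of $\eta_j$. Since $\sum_j\alpha_j=1$ and $\sum_j\eta_j=0$, the second observation shows that $g^{-1}$ is locally affine. By connectedness, $g$ is equivalent to the identity link. ∎

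For Corollary 3.4, the clr link, the identity link and a tree link each have two of the three properties. A link with the first two is equivalent to the clr link by Theorem 3.1, and so it lacks the third by Theorem 3.3(b). ∎

### B.6 Proof of Theorem 3.5

Put $f_j=e_j-\mathbf 1/p$. A symmetric link maps the compositions fixed by a group of permutations onto the points of $U$ fixed by that group. In particular, $\eta_i=\eta_j$ if and only if $\alpha_i=\alpha_j$. By connectedness and symmetry, after replacing $g$ by $-g$ if necessary, we have $\eta_i>\eta_j$ if and only if $\alpha_i>\alpha_j$.

Take $S=\{2,\dots,p\}$. Then $g(A_Sg^{-1}(\eta))=u(\eta)f_1$, where $u(\eta)$ is a continuous function of the abundance $\alpha_1\in(0,1)$ alone. Moreover, $u(tf_1)=t$ for all $t$.

For $t>0$, the composition $g^{-1}(t(f_1+f_2))$ has the form $(y,y,z,\dots,z)$ with $y>z$. It leaves every compact set as $t\to\infty$, so $y\to1/2$. Likewise, the first coordinate of $g^{-1}(-tf_2)$ tends to $1/(p-1)$. Thus $u(t(f_1+f_2))$ and $u(-tf_2)$ remain bounded. With $b=tf_2$, we get
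$$
e_S(tf_1,b)=(-t+O(1))f_1,\qquad e_S(-tf_2,b)=O(1).
$$
Since $\|f_1\|=\|f_2\|$, the ratio in the theorem tends to one.

For the clr link and any pool $S$, the pooled effect has coordinates $b_j$ outside $S$ and a common value $c$ on $S$, up to centering. Here $e^c$ is a weighted average of the $e^{b_j}$ with $j\in S$. Two pooled effects therefore differ by $c-c'$ times the centered indicator of $S$. This vector has range $|c-c'|\le\operatorname{osc}(b)$. ∎

### B.7 Proof of Proposition 3.6

Pooling preserves the Dirichlet-multinomial family and its dispersion, and every function of a binary covariate is affine. So the pooled counts follow DMMR. Summing $\alpha_j^{[k]}(0)e^{b_j}$ over $j\in S$ gives the stated effect. If $\omega>0$, then $c_1-c_2$ is a nonconstant real-analytic function of the intercepts, so it is nonzero almost everywhere.

For (2), assume $\Lambda,\omega>0$, since otherwise both sides vanish. Put $A=e^\Lambda$ and $B=e^\omega$, and let $\mathrm E$ denote expectation under $\rho^{[k']}$. Rescale $\rho^{[k]}_j/\rho^{[k']}_j$ and $e^{b_j}$ to the forms $X=1+(A-1)\xi$ and $Y=1+(B-1)\zeta$, with $\xi,\zeta\in[0,1]$. With $x=\mathrm E\xi$ and $y=\mathrm E\zeta$,
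$$
e^{c_k-c_{k'}}=\frac{\mathrm E(XY)}{\mathrm EX\,\mathrm EY}=1+\frac{(A-1)(B-1)\{\mathrm E(\xi\zeta)-xy\}}{(1-x+Ax)(1-y+By)} .
$$
The expression is symmetric in $(A,\xi)$ and $(B,\zeta)$, so assume $x\le y$. Then $\mathrm E(\xi\zeta)-xy\le x(1-y)$, and $x/(1-x+Ax)$ is increasing in $x$. With $o=y/(1-y)$, we obtain
$$
e^{c_k-c_{k'}}\le1+\frac{(A-1)(B-1)}{A+B+ABo+1/o}\le\Big(\frac{1+\sqrt{AB}}{\sqrt A+\sqrt B}\Big)^2 .
$$
Exchanging $k$ and $k'$ gives (2). Equality holds when $\xi=\zeta$ is the indicator of a subset of $S$ with odds $(AB)^{-1/2}$ under $\rho^{[k']}$. ∎
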